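# When Are the First-Order Conditions for Sparse Bilinear Least Squares Problems Sufficient?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sufficiency of first-order optimality conditions for sparse bilinear least squares problems with noiseless data is studied. In the linear problem, a point that is stationary on the correct support is optimal. We determine all nonsingular tensors for which the nontrivial stationary points of the bilinear problem have this property. On a fixed pair of supports, the bilinear map must be of Hurwitz–Radon type or an outer product over the real numbers, the complex numbers or the quaternions. For every other map, almost every signal has a nonoptimal stationary point on its own supports. Among tensors that identify sparse signals, only Kronecker products remain. For $s$-sparse $x\in\mathbb R^m$ and $t$-sparse $y\in\mathbb R^n$, the property therefore costs exactly $\min\{2s,m\}\min\{2t,n\}$ measurements, and $\Theta(st\log(em/s)\log(en/t))$ measurements if stability is also required.

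**Key words:** Bilinear least squares problem, sparsity constraint, sufficient optimality condition, coordinate-wise minimum, division algebra

**AMS subject classifications:** 90C26, 90C46, 15A63, 94A12

## 1 Introduction

A basic model of sparse signal recovery is

$$\min\{\tfrac12\|\Phi x-b\|^2:\ \|x\|_0\le s\},\tag{1.1}$$

where $\|x\|_0$ counts the nonzero entries of $x$. Beck and Eldar [5] developed necessary optimality conditions for it. The whole difficulty of (1.1) lies in the choice of the support. Indeed, suppose that an index set $S$ with $|S|=s$ supports an optimal solution. By convexity, every vector supported in $S$ whose partial derivatives vanish on $S$ is optimal.

Deng, Huang and Zhao [7] recently considered the bilinear model

$$\min\{f(x,y)=\tfrac12\|\mathscr Axy-b\|^2:\ x_{\gamma_x}=1,\ \|x\|_0\le s,\ \|y\|_0\le t\}.\tag{1.2}$$

Here $\mathscr A\in\mathbb R^{l\times m\times n}$ has fibers $a_{ij}\in\mathbb R^l$, $\mathscr Axy=\sum_{i,j}x_iy_ja_{ij}$, and $\gamma_x$ is the position of the first nonzero entry of $x$. They introduced N-type, T-type, $L$-like and M-stationary points and coordinate-wise (CW) minima for (1.2), and established them as necessary conditions. We ask the converse question.

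*For which tensors is stationarity on the correct supports sufficient for optimality in (1.2)?*

We take noiseless data $b=\mathscr Ax^\circ y^\circ$ and disregard the trivial points with $y=0$. The answer is sensitive to the tensor even when all products $x_iy_j$ are measured.

**Example 1.1.** Let $\mathscr Axy=xy^\top$, with the Frobenius norm. If $y\ne0$, then $\nabla_xf=0$ makes $x$ a multiple of $x^\circ$, and $\nabla_yf=0$ then gives $xy^\top=x^\circ y^{\circ\top}$.

**Example 1.2.** Let $\mathscr Axy=(\omega x_1y_1,x_1y_2,x_2y_1,\omega x_2y_2)$ with $\omega>1$, and let $x^\circ=y^\circ=(1,1)$. However close $\omega$ is to $1$, the gradient of $f$ vanishes at the nonoptimal point

$$x=(1,-1),\qquad y=\frac{\omega^2-1}{\omega^2+1}(1,-1).$$

Example 1.1 is classical [4], and Kronecker weights reduce to it by a change of variables [16]. Furman et al. [10] extended it to tree tensor networks. For more general measurements, restricted isometry excludes spurious local minimizers of low-rank problems [19, 21], and conic criteria for their absence are given in [18]. These results allow saddle points, which first-order conditions cannot reject. Pinilla and Egiazarian [20] exclude all spurious stationary points in blind deconvolution by restricting the feasible set to a region around an anchor.

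In the negative direction, the closest work is by Kozhasov, Muniz, Qi and Sodomaco [14]. They used Morse theory to show that a generic $m\times n$ data matrix has at least $\min\{m,n\}$ critical rank-one approximations under any inner product. We also start from Morse theory. Their result does not decide our question, since noiseless data are not generic, as Example 1.1 shows, and since $\mathscr A$ may compress. Hoyos and Kileel [11] characterized the inner products on a given $*$-algebra for which the Eckart–Young theorem holds. Here no algebra is given, and the main step is to construct one from the absence of spurious points.

Our contributions are the following.

- We classify the nonsingular bilinear maps for which stationarity is sufficient. The criterion is the equality of two integers computed by linear algebra at a generic point. When it fails, sufficiency fails for almost every signal (Theorem 3.3).
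- We pass from single pairs of supports to normal forms for the whole tensor (Theorem 3.4 and Corollary 3.1).
- We find the least number of measurements compatible with sufficiency. It is of product type, whereas about $s+t$ measurements, up to constants and logarithms, suffice for identification [13, 15] (Theorem 3.5).
- We show that any condition which passes to subtensors, and under which CW minimality identifies the signal, forces a Kronecker product (Theorem 3.6).

Section 2 contains definitions and three lemmas. The results are proved in Section 3, and Section 4 concludes.

## 2 Preliminaries

Throughout, $2\le s\le m$ and $2\le t\le n$, and $F$ is the feasible set of (1.2). A *signal* is a point $(x,y)\in F$ with $y\neq0$. Every pair of nonzero sparse vectors becomes a signal after a unique rescaling $(\alpha x,y/\alpha)$, which we perform without comment. The tensor is *nonsingular* if $\mathscr Axy\ne0$ for every signal. It is *identifiable* if distinct signals give distinct vectors $\mathscr Axy$. Comparing $(x,y)$ with $(x,2y)$ shows that identifiable tensors are nonsingular.

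A *block* is a pair $(S,T)$ of index sets for $x$ and $y$ with $|S|=s$ and $|T|=t$. We write $\mathbb R^S$ for the vectors supported in $S$, and $\mathscr A_{S,T}$ for the restriction of $\mathscr A$ to $\mathbb R^S\times\mathbb R^T$.

**Definition 2.1.** Let $A:X\times Y\to\mathbb R^l$ be bilinear and nonsingular, that is, $A(x,y)\ne0$ whenever $x,y\ne0$. Let $b\neq0$ lie in its image. A pair of nonzero vectors $(x,y)$ is *spurious* for $b$ if it is a critical point of $\frac12\|A(x,y)-b\|^2$ on $X\times Y$ and $A(x,y)\ne b$. The map $A$ is *exact* if no such $b$ has a spurious pair. A nonsingular tensor is *exact* if every $\mathscr A_{S,T}$ is exact.

We recall the characterizations from [7]. For $z=(x,y)\in F$, each of M-, $N^C$- and $T^C$-stationarity means that $\nabla f(z)$ vanishes on $\operatorname{supp}(z)\setminus\{\gamma_x\}$. If $\|x\|_0=s$ and $\|y\|_0=t$, then $N^B$- and $T^B$-stationarity mean the same. The point $z$ is $L$-like stationary if and only if $\nabla f(z)$ vanishes on $\operatorname{supp}(z)$ and

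$$\|\nabla_xf(z)\|_\infty\le LM_s(|x|),\qquad \|\nabla_yf(z)\|_\infty\le LM_t(|y|),\tag{2.1}$$

where $M_k$ denotes the $k$-th largest entry.

**Lemma 2.1.** *Let $z$ be a signal supported in a block $(S,T)$.*

*(i) The point $z$ is critical on $\mathbb R^S\times\mathbb R^T$ if and only if it is $L$-like stationary for the problem obtained by deleting the variables outside the block. In that case it is M-stationary for (1.2).*

*(ii) If the supports of $z$ are exactly $S$ and $T$, then criticality is equivalent to each of M-, $N^C$-, $T^C$-, $N^B$- and $T^B$-stationarity for (1.2), and to $L$-like stationarity for (1.2) for all large $L$.*

**Proof.** After the deletion, a zero entry of $x$ gives $M_s(|x|)=0$, and likewise for $y$. This proves (i). For (ii), the identity $\langle x,\nabla_xf\rangle=\langle y,\nabla_yf\rangle$ shows that $\nabla_{\gamma_x}f$ vanishes as soon as the other derivatives on the support do. Both bounds in (2.1) tend to infinity with $L$. $\square$

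The next lemma is due to Flanders [8] and Atkinson [3].

**Lemma 2.2.** *Let $M,N$ be linear maps with $\operatorname{rank}(M+\tau N)\le\operatorname{rank}M$ for all $\tau\in\mathbb R$, and let $Mv=0$. Then $Nv\in\operatorname{Im}M$. Moreover, $Mu=Nv$ implies $Nu\in\operatorname{Im}M$.*

**Proof.** Choose bases with $M=\operatorname{diag}(I,0)$ and partition $N$ accordingly. For small $\tau$, the Schur complement $\tau N_{22}-\tau^2N_{21}(I+\tau N_{11})^{-1}N_{12}$ vanishes. Hence $N_{22}=0$ and $N_{21}N_{12}=0$. Since $v=(0,v_2)$ and $u=(N_{12}v_2,u_2)$, both claims follow. $\square$

The last lemma is André's construction of the kernel of a translation plane [2].

**Lemma 2.3.** *Let a finite-dimensional real space $X$ be covered by proper subspaces, any two of which meet only in $0$. Write $[x]$ for the one containing $x\ne0$. Then*

$$\mathbb D_X:=\{G\in\operatorname{End}(X):\ Gx\in[x]\text{ for all }x\ne0\}$$

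*is a division algebra isomorphic to $\mathbb R$, $\mathbb C$ or the quaternions $\mathbb H$.*

**Proof.** Clearly $\mathbb D_X$ is an associative algebra with unit. Suppose that $G\in\mathbb D_X$ and $Gx=0$ for some $x\ne0$. If $x'\notin[x]$, then $[x']\ne[x+x']$, and $Gx'=G(x+x')$ lies in both subspaces. Thus $G$ vanishes outside $[x]$, so $G=0$. Frobenius' theorem on real division algebras completes the proof. $\square$

## 3 Sufficiency of the first-order conditions

We treat one block in Sections 3.1 and 3.2, and then return to the whole tensor.

### 3.1 A topological obstruction

Let $A:X\times Y\to\mathbb R^l$ be nonsingular, where $X=\mathbb R^s$ and $Y=\mathbb R^t$. For nonzero $x,y$, the spaces $W_x:=A(x,Y)$ and $W^y:=A(X,y)$ have dimensions $t$ and $s$. Define

$$D_{x,y}(\xi,\eta):=A(\xi,y)+A(x,\eta),\qquad B_w(\xi,\eta):=\langle w,A(\xi,\eta)\rangle.$$

Thus $D_{x,y}$ is the differential of $A$, and $(x,y)$ is critical for $b$ exactly when $A(x,y)-b\perp W_x+W^y$. Set

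$$d:=\min_{x,y\ne0}\dim\ker D_{x,y},\qquad r:=\max_{x,y\neq0}\operatorname{rank}B_{A(x,y)}.$$

Since $\ker D_{x,y}\cong W_x\cap W^y$, we have $1\le d\le\min\{s,t\}$. A pair of nonzero vectors is *generic* if it attains both extremes. The generic pairs form a nonempty Zariski open set.

**Theorem 3.1.** *If $r\ne d$, then $b=A(x^\circ,y^\circ)$ has a spurious pair for almost every $(x^\circ,y^\circ)$.*

**Proof.** Let $\Xi$ be the algebraic set on which $\operatorname{rank}D_{x,y}<s+t-d$. Partition $\Xi$ into finitely many semialgebraic manifolds [6]. On each of them the differential of $A$ has rank less than $s+t-d$, so $\dim A(\Xi)<s+t-d$. Outside $\Xi$, the map $A$ is locally a submersion onto a manifold of dimension $s+t-d$. Hence $A^{-1}(A(\Xi))$ is a null set.

Take a generic pair $(x^\circ,y^\circ)$ outside this set, scaled so that $\|b\|=1$. We assume that $b$ has no spurious pair and show that $r=d$.

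On $\Sigma:=\mathbb S^{s-1}\times\mathbb S^{t-1}$, let $\nu:=A/\|A\|$ and $c:=\langle b,\nu\rangle$. The rank of the differential of $\nu$ is $\operatorname{rank}D_{x,y}-1$. As $A(\Xi)$ is a cone that misses $b$, this rank equals $s+t-d-1$ near $\mathcal E:=\{c=1\}=\nu^{-1}(b)$. So $\mathcal E$ is a nonempty compact manifold without boundary of dimension $d-1$.

The function $1-c=\frac12\|\nu-b\|^2$ has positive definite Hessian in the directions normal to $\mathcal E$. By the Morse–Bott lemma, $\{c\ge1-\varepsilon\}$ deformation retracts onto $\mathcal E$ for small $\varepsilon>0$.

Next, put $\tau:=\langle b,A(x,y)\rangle/\|A(x,y)\|^2$. Differentiation shows that $(x,y)\in\Sigma$ is critical for $c$ if and only if

$$b-\tau A(x,y)\perp W_x+W^y.$$

A critical point with $0<c<1$ would thus give the spurious pair $(x,\tau y)$. There is none, so the gradient flow of $c$ deformation retracts $\{c>0\}$ onto $\{c\ge1-\varepsilon\}$. Therefore $\{c>0\}$ is homotopy equivalent to $\mathcal E$.

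On the other hand, let $B$ be the matrix of $B_b$, which has rank $r$. Then $\{c>0\}=\{(x,y)\in\Sigma:x^\top By>0\}$. Moving $y$ to $B^\top x/\|B^\top x\|$ along a normalized segment shows that this set is homotopy equivalent to $\{x\in\mathbb S^{s-1}:B^\top x\ne0\}$, and hence to $\mathbb S^{r-1}$. Comparing the highest degrees of nonzero homology modulo $2$ gives $d-1=r-1$. $\square$

### 3.2 Classification on one block

**Definition 3.1.** The map $A$ is *flat* if its image spans a space of dimension $\max\{s,t\}$. It is an *outer product over* $\mathbb D\in\{\mathbb R,\mathbb C,\mathbb H\}$ if

$$A(x,y)=U\big(\Phi x\,(\Psi y)^\top\big),\tag{3.1}$$

where $\Phi:X\to\mathbb D^p$ and $\Psi:Y\to\mathbb D^q$ are real-linear bijections, $p,q\ge2$, and $U:\mathbb D^{p\times q}\to\mathbb R^l$ is a real-linear isometric embedding for the Frobenius norm.

Flat maps include the multiplications of complex numbers, quaternions and octonions. They exist exactly when $\min\{s,t\}$ is at most the Hurwitz–Radon number of $\max\{s,t\}$ [1].

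**Theorem 3.2.** *If $r=d$, then $A$ is flat or an outer product.*

**Proof.** Suppose first that $d=\min\{s,t\}$, say $d=s$. Then $W^y\subseteq W_x$ for all nonzero $x,y$, so $A$ is flat. From now on let $d<\min\{s,t\}$. The proof has four parts.

**Part 1.** Fix a generic pair $(x,y)$. Let $X_0$ and $Y_0$ be the projections of $\ker D_{x,y}$ to $X$ and $Y$. Both have dimension $d$ by nonsingularity. We show that

$$A(X_0,Y)\subseteq W_x,\qquad A(X,Y_0)\subseteq W^y.\tag{3.2}$$

Let $\mathcal T:=W_x+W^y$, and let $K_1\subset X$ and $K_2\subset Y$ be the left and right kernels of $B_{A(x,y)}$. They have codimension $r=d$, so they are nonzero.

If $w\in W_x\cup W^y$, then the whole line $A(x,y)+\mathbb Rw$ lies in the image of $A$. Lemma 2.2, applied to $B_{A(x,y)}$ and $B_w$, shows that $B_w$ vanishes on $K_1\times K_2$. Thus

$$A(K_1,K_2)\perp\mathcal T.\tag{3.3}$$

The map $D_{x,y}$ depends linearly on $(x,y)$ and has maximal rank at our pair. Lemma 2.2 with $M=D_{x,y}$ and $N=D_{0,y'}$ or $N=D_{x',0}$ gives

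$$A(X_0,Y)\subseteq\mathcal T,\qquad A(X,Y_0)\subseteq\mathcal T.\tag{3.4}$$

If $\xi\in X_0\cap K_1$, then $A(\xi,K_2)\subseteq\mathcal T\cap\mathcal T^\perp$, so $\xi=0$. Hence $X=X_0\oplus K_1$, and similarly $Y=Y_0\oplus K_2$. By (3.3) and (3.4), the component of $A(u,v)$ in $\mathcal T^\perp$ is $A(u_1,v_1)$, where $u_1$ and $v_1$ are the components of $u$ and $v$ in $K_1$ and $K_2$. Nonsingularity now yields

$$A(u,v)\in\mathcal T\ \Longrightarrow\ u\in X_0\ \text{ or }\ v\in Y_0.\tag{3.5}$$

Let $\xi\in X_0$ and $y'\notin Y_0$. By (3.4), we can write $A(\xi,y')=A(u,y)+A(x,v)$. The second claim of Lemma 2.2, with $N=D_{0,y'}$, gives $A(u,y')\in\mathcal T$. So $u\in X_0$ by (3.5), which means $A(u,y)\in W_x$. Thus $A(\xi,y')\in W_x$. The vectors $y'\notin Y_0$ span $Y$, so the first inclusion in (3.2) holds. The second is symmetric.

**Part 2.** We construct a division algebra $\mathbb D$ of dimension $d$, acting on $X$ from the right and on $Y$ from the left, such that

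$$A(x'\lambda,y')=A(x',\lambda y')\qquad(x'\in X,\ y'\in Y,\ \lambda\in\mathbb D).\tag{3.6}$$

For nonzero $x,y$, define the subspaces

$$[x]:=\{\xi:A(\xi,Y)\subseteq W_x\},\qquad[y]:=\{\eta:A(X,\eta)\subseteq W^y\}.$$

A nonzero $\xi$ lies in $[x]$ if and only if $W_\xi=W_x$. So two of the spaces $[x]$ either coincide or meet only in $0$, and likewise for $[y]$. At a generic pair, (3.2) gives $[x]=X_0$ and $[y]=Y_0$. In particular, all these subspaces are proper, and Lemma 2.3 provides division algebras $\mathbb D_X$ and $\mathbb D_Y$. Evaluation at $x$ and $y$ embeds them in $X_0$ and $Y_0$, so their dimensions are at most $d$.

Fix a generic pair $(x,y)$. The vectors $y'$ for which $(x,y')$ is generic are dense in $Y$. For $\xi\in[x]$, define $R_\xi\in\operatorname{End}(Y)$ by

$$A(\xi,y')=A(x,R_\xi y').$$

Then $(\xi,-R_\xi y')\in\ker D_{x,y'}$, so $R_\xi y'\in[y']$ whenever $(x,y')$ is generic. Since $W^{y'}$ depends continuously on $y'\ne0$, this holds for all $y'\neq0$. Thus $\xi\mapsto R_\xi$ embeds $[x]$ in $\mathbb D_Y$, and $\dim\mathbb D_Y=d$. Symmetrically, $\dim\mathbb D_X=d$.

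Now let $G\in\mathbb D_X$ and $R:=R_{Gx}$. If $(x,y')$ is generic, the symmetric construction applied to $Ry'\in[y']$ gives $G'\in\mathbb D_X$ with $A(x',Ry')=A(G'x',y')$ for all $x'$. Taking $x'=x$ shows that $G'x=Gx$, so $G'=G$. By density,

$$A(Gx',y')=A(x',Ry')\quad\text{for all }x',y'.$$

The correspondence $G\mapsto R$ is a linear bijection, and this identity shows that it reverses products. So (3.6) holds with $\mathbb D:=\mathbb D_Y$. The dimensions $p=s/d$ and $q=t/d$ of $X$ and $Y$ over $\mathbb D$ are at least $2$.

**Part 3.** We show that, for all nonzero $x$ and $y$, the spaces

$$K_1(x):=\{\xi:A(\xi,Y)\perp W_x\},\qquad K_2(y):=\{\eta:A(X,\eta)\perp W^y\}$$

are $\mathbb D$-hyperplanes. We use an argument familiar from rank-one preservers [17].

By (3.6), the kernels $K_1(x,y)$ and $K_2(x,y)$ of $B_{A(x,y)}$ are $\mathbb D$-subspaces. This form has rank at most $d$ and is nonzero at $(x,y)$. Hence both kernels are $\mathbb D$-hyperplanes, and $y\notin K_2(x,y)$.

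Fix $x$. Suppose that $y$ and $y'$ had different left kernels and different right kernels. Distinct $\mathbb D$-hyperplanes span the whole space, so the column spaces of the two forms would meet only in $0$, as would their row spaces. Their sum $B_{A(x,y+y')}$ would then have rank $2d>r$. So any two nonzero vectors share one of the two kernels.

Choose $y\ne0$ and $0\ne y'\in K_2(x,y)$. Their right kernels differ, so their left kernels agree. Any third vector differs from one of them in its right kernel, and therefore has the same left kernel as both. Thus $K_1(x,y)$ is independent of $y$ and equals $K_1(x)$. The proof for $K_2(y)$ is the same.

**Part 4.** We determine the metric. For $y\ne0$, consider the inner product $\langle x,x'\rangle_y:=\langle A(x,y),A(x',y)\rangle$ on $X$. By Part 3 and a dimension count, the orthogonal complement of $x\mathbb D$ is $K_1(x)$, whatever $y$ is.

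Given $y,y'\neq0$, write $\langle x,x'\rangle_{y'}=\langle Gx,x'\rangle_y$. Then $Gx$ is orthogonal to $K_1(x)$, so $Gx\in x\mathbb D\subseteq[x]$ and $G\in\mathbb D_X$. Being self-adjoint, $G$ has a real eigenvalue $\mu$. Since $\mathbb D_X$ is a division algebra, $G=\mu I$. All these inner products are therefore proportional, and there are Euclidean norms with

$$\|A(x,y)\|=|x|_X\,|y|_Y.$$

By (3.6), the ratio $\rho(\lambda):=|x\lambda|_X/|x|_X=|\lambda y|_Y/|y|_Y$ depends on neither $x$ nor $y$. It is a multiplicative norm on $\mathbb D$. The ratios $\rho(\lambda^k)/|\lambda^k|$ are bounded above and away from $0$ for $\lambda\neq0$, so $\rho(\lambda)=|\lambda|$.

Choose successively $u_1,\dots,u_p\in X$ with $|u_k|_X=1$ and $u_k\in\bigcap_{i<k}K_1(u_i)$. The spaces $W_{u_i}$ are mutually orthogonal, so the $u_i$ form a $\mathbb D$-basis. Choose $v_1,\dots,v_q\in Y$ in the same way, and set

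$$U(C):=\sum_{i,j}A(u_iC_{ij},v_j),\qquad C\in\mathbb D^{p\times q}.$$

The $(i,j)$ summand lies in $W_{u_i}\cap W^{v_j}$ and has norm $|C_{ij}|$. The summands are thus orthogonal, and $U$ is isometric. For $x=\sum u_i\xi_i$ and $y=\sum\eta_jv_j$, (3.6) gives $A(x,y)=U(\xi\eta^\top)$. This is (3.1). $\square$

We can now state the main result.

**Theorem 3.3.** *For a nonsingular bilinear map $A:\mathbb R^s\times\mathbb R^t\to\mathbb R^l$, the following are equivalent.*

*(i) $A$ is exact.*

*(ii) For all $(x^\circ,y^\circ)$ in a set of positive measure, $A(x^\circ,y^\circ)$ has no spurious pair.*

*(iii) $r=d$.*

*(iv) $A$ is flat or an outer product over $\mathbb R$, $\mathbb C$ or $\mathbb H$.*

**Proof.** Clearly (i) implies (ii). Theorems 3.1 and 3.2 give (ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv). Assume (iv), and let $(x,y)$ be a critical pair of nonzero vectors with residual $\Delta:=A(x,y)-b$.

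*Case 1: $A$ is flat.* One of $W_x$ and $W^y$ is the whole span of the image. It contains $\Delta$ and is orthogonal to $\Delta$, so $\Delta=0$.

*Case 2: $A$ is an outer product.* In the coordinates (3.1), $\Delta=\xi\eta^\top-\xi^\circ\eta^{\circ\top}$. The condition $\Delta\perp W^y$ reads $\Delta\bar\eta=0$, that is, $\xi\|\eta\|^2=\xi^\circ(\eta^{\circ\top}\bar\eta)$. Hence $\xi^\circ=\xi\lambda$ for some $\lambda\in\mathbb D$. Then $\Delta=\xi(\eta-\lambda\eta^\circ)^\top\in W_x$, so again $\Delta=0$. $\square$

**Remark 3.1.** If sufficiency is required for every $b\in\mathbb R^l$, only the flat maps remain. For these, a critical residual is orthogonal to the span of the image, so the point is optimal. For an outer product and $b=U(2e_1e_1^\top+e_2e_2^\top)$, the pair $\xi=e_2$, $\eta=e_2$ is critical and not optimal.

### 3.3 Classification of sparse models

We call $\mathscr A$ *separable* if $\mathscr Axy=U(\Phi x(\Psi y)^\top)$ for all $x,y$, where $\Phi\in\mathbb R^{p\times m}$, $\Psi\in\mathbb R^{q\times n}$, and $U:\mathbb R^{p\times q}\to\mathbb R^l$ is an isometric embedding. In other words, $\mathscr A$ is the Kronecker product of $\Phi$ and $\Psi$ up to an isometry. A block is *real* if $\mathscr A_{S,T}$ is an outer product over $\mathbb R$.

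**Lemma 3.1.** *If every block is real, then $\mathscr A$ is separable.*

**Proof.** Any indices $i,k$ of $x$ and $j,h$ of $y$ lie in a common block. There, $\langle a_{ij},a_{kh}\rangle$ is the product of a function of $(i,k)$ and a function of $(j,h)$. In particular, the positive matrix $(\|a_{ij}\|)$ has rank one. After rescaling the variables, we may assume $\|a_{ij}\|=1$ for all $i,j$.

The same factorization now shows that $P_{ik}:=\langle a_{ij},a_{kj}\rangle$ is independent of $j$, that $Q_{jh}:=\langle a_{ij},a_{ih}\rangle$ is independent of $i$, and that $\langle a_{ij},a_{kh}\rangle=P_{ik}Q_{jh}$. Write $P=\Phi^\top\Phi$ and $Q=\Psi^\top\Psi$ with factors of full row rank. The matrices $\Phi e_i(\Psi e_j)^\top$ span $\mathbb R^{p\times q}$ and have the same Gram matrix as the $a_{ij}$. This defines $U$. $\square$

**Theorem 3.4.** *Let $s,t\ge3$. A nonsingular tensor $\mathscr A$ is exact if and only if one of the following holds.*

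*(a) $\mathscr A$ is separable.*

*(b) The fibers $a_{ij}$ span a space of dimension $\max\{s,t\}$.*

*(c) Formula (3.1) holds on $\mathbb R^m\times\mathbb R^n$, where $(\mathbb D,d)$ is $(\mathbb C,2)$ or $(\mathbb H,4)$, the maps $\Phi:\mathbb R^m\to\mathbb D^{s/d}$ and $\Psi:\mathbb R^n\to\mathbb D^{t/d}$ are real-linear, and $s/d,t/d\ge2$.*

*In cases (b) and (c), all the maps $\mathscr A_{S,T}$ have the same image, so every block is correct for every signal.*

**Proof.** ($\Leftarrow$) In case (b), every block is flat. In cases (a) and (c), nonsingularity makes $\Phi$ and $\Psi$ injective on each $\mathbb R^S$ and $\mathbb R^T$, so every block is an outer product. Theorem 3.3 gives exactness. The last assertion holds because a flat map is onto its span, and because the restrictions in (c) are bijective.

($\Rightarrow$) By Theorem 3.3, every block is flat or an outer product. Call two blocks *adjacent* if they differ by the exchange of one index. By symmetry, consider adjacent blocks $(S,T)$ and $(S',T)$. Let $X_1:=\mathbb R^{S\cap S'}$, let $Z$ be the span of $\mathscr A_{S,T}$, and let $Z_1$ be the span of its restriction to $X_1\times\mathbb R^T$.

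If $(S,T)$ is real, then $\dim Z_1=(s-1)t$. Otherwise we claim that $Z_1=Z$.

- For an outer product over $\mathbb C$ or $\mathbb H$, the real hyperplane $X_1$ spans $\mathbb R^S$ over $\mathbb D$, and (3.6) applies.
- For a flat block with $t\ge s$, already $W_x=Z$ for any nonzero $x\in X_1$.
- Let the block be flat with $s>t$. A nonsingular map $A:\mathbb R^k\times\mathbb R^t\to\mathbb R^k$ requires $k$ to be even, since the form $\det A(\cdot,y)$ of degree $k$ has no nontrivial zero. So $s$ is even and $\dim Z_1\ne s-1$. As $s-1\le\dim Z_1\le s$, the claim follows.

In these cases $\dim Z$ is $st/2$, $st/4$ or $\max\{s,t\}$, and each is less than $(s-1)t$. So adjacent blocks are either both real, or both nonreal with the same span.

Any two blocks are joined by a chain of adjacent ones. If one block is real, then all are, and Lemma 3.1 gives (a). If one is flat, we obtain (b). Otherwise all blocks are outer products over the same $\mathbb D\in\{\mathbb C,\mathbb H\}$, which is determined by $\dim Z$. We derive (c) in this case.

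For the adjacent blocks above, let $\mathcal R$ consist of those $R\in\operatorname{End}(\mathbb R^T)$ for which there are $x,x'\in X_1$, with $x\ne0$, such that

$$\mathscr Ax'y=\mathscr Ax(Ry)\quad\text{for all }y\in\mathbb R^T.$$

In the coordinates of either block, this identity forces $x'=x\lambda$ and $Ry=\lambda y$ for some $\lambda\in\mathbb D$. Every $\lambda$ occurs, because a real hyperplane of $\mathbb D^p$ contains a $\mathbb D$-line when $p\ge2$. Thus $\mathcal R$ is the scalar algebra of both blocks. It follows that the space of linear maps

$$\{y\mapsto\mathscr Axy\ \text{on }\mathbb R^T:\ x\in\mathbb R^S\}$$

is spanned by the maps $y\mapsto\mathscr Ax(Ry)$ with $x\in X_1$ and $R\in\mathcal R$. The same holds for $S'$, so this space does not depend on $S$.

Fix a block $(S_0,T_0)$. For each $T$ there is therefore a unique linear map $\pi_T:\mathbb R^m\to\mathbb R^{S_0}$ with $\mathscr Axy=\mathscr A(\pi_Tx)y$ for all $y\in\mathbb R^T$. If $T$ and $T'$ share an index, nonsingularity gives $\pi_T=\pi_{T'}$. Hence $\pi:=\pi_T$ is independent of $T$. In the same way we obtain $\pi':\mathbb R^n\to\mathbb R^{T_0}$, and then $\mathscr Axy=\mathscr A(\pi x)(\pi'y)$ for all $x,y$. Applying (3.1) on $(S_0,T_0)$ gives (c). $\square$

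**Example 3.1.** The assumption $s,t\ge3$ cannot be omitted. Identify $\mathbb R^4$ with $\mathbb C^2$, let $\mathscr Axy=xy^\top\in\mathbb C^{2\times2}$, and take $s=t=2$. Each block is either complex multiplication or has four orthonormal fibers, and both kinds occur. So $\mathscr A$ is exact, but it is of none of the types (a)–(c).

For identifiable tensors, the assumption $s,t\ge2$ is enough.

**Corollary 3.1.** *A tensor is identifiable and exact if and only if it is separable, with $\Phi$ injective on the $s$-sparse vectors and $\Psi$ injective on the $t$-sparse vectors.*

**Proof.** A flat block is not identifiable. For example, if $t\ge s$, then every nonzero $x$ can be completed to a solution. A complex or quaternionic block is not identifiable either, since $(\xi,\eta)$ and $(\xi\mathrm i,-\mathrm i\eta)$ give the same data. So Theorem 3.3 and Lemma 3.1 show that an identifiable exact tensor is separable.

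A nonzero matrix $\Phi x(\Psi y)^\top$ determines its two factors up to reciprocal scalars. Hence a separable tensor is identifiable precisely under the stated injectivity conditions. Its blocks are then real, so it is exact. $\square$

### 3.4 The number of measurements

For $\kappa>1$, call $\mathscr A$ *$\kappa$-stable* if there is $\alpha>0$ such that

$$\alpha\|xy^\top-x'y'^\top\|_F\le\|\mathscr Axy-\mathscr Ax'y'\|\le\kappa\alpha\|xy^\top-x'y'^\top\|_F$$

for all $(x,y),(x',y')\in F$. Gaussian tensors are stable with high probability for $l$ of order $(s+t)\log\max\{em/s,en/t\}$ [15]. Over the complex numbers, $2(s+t)-2$ generic measurements give identifiability [13]. Exactness is much more expensive.

**Theorem 3.5.** *(i) The least $l$ for which an identifiable exact tensor exists is $\min\{2s,m\}\min\{2t,n\}$.*

*(ii) For each $\kappa>1$, the least $l$ for which a $\kappa$-stable exact tensor exists is*

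$$\Theta\big(st\log(em/s)\log(en/t)\big),$$

*with constants depending only on $\kappa$.*

*(iii) If $\mathscr A$ is identifiable and $l<st$, then in every block almost every signal has a spurious pair.*

**Proof.** (i) In Corollary 3.1 we have $l\ge pq$. Injectivity of $\Phi$ on $s$-sparse vectors means that any $\min\{2s,m\}$ columns are independent. This requires $p\ge\min\{2s,m\}$, and a Vandermonde matrix attains equality. The same holds for $\Psi$.

(ii) A stable exact tensor is identifiable, hence separable. Taking $y=y'$ and rescaling $\Phi$, we get $\|h\|\le\|\Phi h\|\le\kappa\|h\|$ for every difference $h$ of $s$-sparse vectors.

For $s<m$, there are at least $(m/4s)^{s/2}$ index sets of size $s$ whose pairwise intersections have size less than $s/2$ [9, Lemma 10.12]. The matrix $\Phi$ maps their normalized indicator vectors to a $1$-separated subset of the ball of radius $\kappa$ in $\mathbb R^p$. Comparing volumes gives $(m/4s)^{s/2}\le(2\kappa+1)^p$. Together with $p\ge s$, this yields $p\ge c_\kappa s\log(em/s)$. The corresponding bound on $q$ proves the lower bound.

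For the upper bound, let $\delta:=(\kappa-1)/(\kappa+1)$. There are matrices $\Phi$ and $\Psi$ with restricted isometry constants at most $\delta$, of orders $2s$ and $2t$, which have $O(\delta^{-2}s\log(em/s))$ and $O(\delta^{-2}t\log(en/t))$ rows [9]. Let $C$ have at most $2s$ nonzero rows and $2t$ nonzero columns. Applying the two inequalities to columns and then to rows, as in [12], gives

$$(1-\delta)\|C\|_F\le\|\Phi C\Psi^\top\|_F\le(1+\delta)\|C\|_F.$$

So the Kronecker product is $\kappa$-stable, and it is exact by Corollary 3.1.

(iii) An identifiable exact block is real, so it spans $st$ dimensions. Thus no block is exact, and Theorem 3.3 applies. $\square$

### 3.5 Coordinate-wise minima

CW minimality also tests exchanges of indices, so it can be sufficient without knowledge of the supports. In the sense of [5], an $s$-sparse vector $x$ is a CW minimum of a function if one of the following holds.

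- $\|x\|_0<s$, and no move $x+ue_j$ decreases the function.
- $\|x\|_0=s$, and no move $x-x_ie_i+ue_j$ with $x_i\ne0$ decreases it.

We call $(x,y)\in F$ a *full CW minimum* if $x$ and $y$ are CW minima of $f(\cdot,y)$ and $f(x,\cdot)$. This strengthens the notion in [7], which leaves the entries of $x$ up to position $\gamma_x$ fixed.

A tensor is *CW-exact* if, for every signal, that signal is the only full CW minimum with $y\ne0$. A matrix $\Phi$ is *CW-exact* if, for every $s$-sparse $x^\circ$, the only CW minimum of $\frac12\|\Phi(x-x^\circ)\|^2$ is $x^\circ$. For $\Psi$ we use $t$ in place of $s$. Subtensors and submatrices are obtained by deleting variables, keeping at least $s$ entries of $x$ and $t$ entries of $y$. Restricted isometry, coherence and null space conditions are all preserved by such deletions.

**Theorem 3.6.** *A tensor and all its subtensors are CW-exact if and only if it is separable and $\Phi$, $\Psi$ and all their submatrices are CW-exact. This holds for every separable tensor whose factors have restricted isometry constants less than $\sqrt2-1$, of orders $2s$ and $2t$ respectively.*

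**Proof.** A CW-exact tensor is identifiable, since every optimal solution is a full CW minimum. By convexity in each variable, a critical pair on a block is a full CW minimum for the corresponding subtensor. So if all subtensors are CW-exact, the tensor is exact, and it is separable by Corollary 3.1.

For the equivalence, it remains to show that a separable tensor is CW-exact if and only if its factors are. When $\Psi y\ne0$, we have

$$f(x,y)=\tfrac12\|\Psi y\|^2\,\|\Phi(x-\lambda x^\circ)\|^2+\text{const},\qquad\lambda=\frac{\langle\Psi y,\Psi y^\circ\rangle}{\|\Psi y\|^2},\tag{3.7}$$

as a function of $x$. A symmetric formula holds for $y$.

Suppose that the factors are CW-exact, and hence injective on sparse vectors. At a full CW minimum with $y\ne0$, (3.7) gives $x=\lambda x^\circ$. The normalization gives $x=x^\circ$, and the symmetric formula gives $y=y^\circ$.

Conversely, let the tensor be CW-exact, and let $x$ be a CW minimum for $\Phi$ and $x^\circ$. The gradient vanishes on the support of $x$, so $\langle\Phi x,\Phi(x-x^\circ)\rangle=0$. If $x=0$, the whole gradient vanishes. By nonsingularity, therefore, $x=0$ if and only if $x^\circ=0$. Suppose that both are nonzero, and fix a $t$-sparse $y^\circ\ne0$. In the symmetric version of (3.7) we have $\lambda=1$, so $y^\circ$ minimizes $f(x,\cdot)$. Thus $(x,y^\circ)$ is a full CW minimum, and $x=x^\circ$.

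Finally, let $\Phi$ have restricted isometry constant $\delta<\sqrt2-1$ of order $2s$, and let $x$ be a CW minimum. Put $h:=x-x^\circ$ and $g:=\Phi^\top\Phi h$. If $\|x\|_0<s$, then $g=0$ and so $h=0$. Otherwise let $S$ and $S^\circ$ be the supports of $x$ and $x^\circ$. Then $g_S=0$. As in [5], the moves with $u=\pm x_i$ give

$$|g_j|\le(1+\delta)|x_i|\qquad(i\in S,\ j\notin S).$$

Restricted isometry gives $\|(g-h)_{S\cup S^\circ}\|\le\delta\|h\|$, and hence $\|h_S\|\le\delta\|h\|$. Since $|S^\circ\setminus S|\le|S\setminus S^\circ|$ and $x=h$ on $S\setminus S^\circ$, we obtain

$$(1-\delta)\|h\|\le\|g_{S^\circ\setminus S}\|\le(1+\delta)\|h_{S\setminus S^\circ}\|\le(1+\delta)\delta\|h\|.$$

As $\delta^2+2\delta<1$, this forces $h=0$. The same argument applies to $\Psi$ and to all submatrices. $\square$

For identifiable tensors, the results of this section combine as follows:

$$\begin{array}{ccccc}
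\text{all subtensors CW-exact}&&&&\\
\Downarrow&&&&\\
\text{exact}&\Longleftrightarrow&r=d\text{ on every block}&\Longleftrightarrow&\text{separable}.
\end{array}$$

## 4 Conclusion

We determined when the first-order conditions of [7] are sufficient on the correct supports. Each block must be flat or an outer product over $\mathbb R$, $\mathbb C$ or $\mathbb H$, and on any other block sufficiency fails for almost every signal. Identifiability leaves only Kronecker products, which need a number of measurements of product type. For well-conditioned Kronecker products, full CW minimality is sufficient even when the supports are unknown.

The spurious points found here may be saddle points, so the lower bounds do not apply to second-order conditions. Two classifications remain open: that of singular tensors, and that of CW-exact tensors when nothing is assumed about their subtensors.
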